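\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\JSD}{\operatorname{JSD}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
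\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Limits of Fixed-Composition Shuffle Asymptotics in the Interior Regime:
An Exact Collapse Threshold and a Sharp Jensen--Shannon Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed binary-input local randomizer with full support, Shvets showed that
neighboring shuffled histograms at an interior composition are governed by a
Fisher constant $I=v^\top\Sigma^+v$. In particular, their Jensen--Shannon
divergence is $I/(8n)+O(n^{-2})$. We determine how far this description extends
to arbitrary finite single-message randomizers, which may have many inputs and
may depend on $n$. We keep the interior assumption: each of the two exchanged
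inputs is held by at least a fixed fraction of the $n$ users.

Let $\beta$ be the fraction of users holding other inputs, let
$c_*=\max_{0<p<1}\sqrt{p(1-p)}\,\log(1/p)\approx0.691$, and put
$\lambda=c_*\sqrt{\beta I}$. We prove that the Jensen--Shannon divergence is
$O\bigl((1+\lambda)e^{\lambda}(1+I)/n\bigr)$, and we construct randomizers
showing that $c_*$ cannot be lowered. For fixed $\beta>0$ this gives an exact
threshold at $I\sim\log^2n/(c_*^2\beta)$. If $I$ stays below it by a constant
factor, the total variation distance of the pair tends to zero. At the threshold
there are full-support randomizers for which this distance tends to one, although
the Gaussian prediction is $O(n^{-1/2}\log n)$.

For bounded $I$ we prove that the divergence equals $I/(8n)+O(r/n^2)$ and that
both privacy curves are within $O(\sqrt r/n)$ of the Gaussian tangent curve. Here
$r$ is the smallest of the number of inputs, the number of outputs, and the local
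privacy ratio $e^{\eps_0}$. No support assumption is needed. A second example
attains the order $r/n^2$, so the leading term is uniformly valid for $r=o(n)$ and
no further. All statements concern a given neighboring pair, not the maximum over
datasets.
\end{abstract}

\tableofcontents

\section{Introduction}

In the single-message shuffle model, each of $n$ users passes an input through a
local randomizer $W:\X\to\Delta(\Y)$, and the analyst sees the histogram $N$ of
the messages. The law of $N$ depends only on the composition $\bn=(n_x)$, where
$n_x$ users hold input $x$. Changing one input from $0$ to $1$ produces a
neighboring pair of laws $(P,Q)$. Its fixed-composition Fisher constant is
\[
 I=v^\top\Sigma^+v,\qquad v=W_1-W_0,\qquad
 \Sigma=\sum_x\frac{n_x}{n}\bigl\{\diag(W_x)-W_xW_x^\top\bigr\}.
\]
Put $\mu=\sqrt{I/n}$. For $\X=\{0,1\}$, a fixed randomizer with full support, and
an interior composition, Shvets \cite[Theorems 6.4 and 7.3]{Shvets} proves
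\begin{equation}\label{eq:source}
 \JSD(P\Vert Q)=\frac{I}{8n}+O(n^{-2}),\qquad
 \delta_{Q\Vert P}(t\mu)=\mu\{\varphi(t)-t\Phi(-t)\}+O(n^{-1})
\end{equation}
for bounded $t\ge0$. The implied constants depend on the alphabet size and on the
smallest entry of $W$. A fixed-composition theory for growing alphabets is listed
there as open.

The constant $I$ is defined for every finite randomizer and every composition, and
it can be computed by solving one linear system. This paper asks how much it says
about privacy in that generality. We give two examples that mark the limits of
\eqref{eq:source}, together with upper bounds that match them.

\subsection{Scope and limitations}

Input and output alphabets are finite but otherwise arbitrary, and each user sends
one message. The randomizer may depend on $n$ and may have zero entries. Our upper
bounds hold at finite $n$ and are expressed through $R=\mu^2+1/n_0+1/n_1$. They
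are informative only when both $n_0$ and $n_1$ are large. In this introduction we
assume, as in \cite{Shvets}, that $n_0,n_1\ge\eta n$ for a fixed $\eta>0$.

The results describe one neighboring pair at a time. They do not identify the
worst dataset of a mechanism. The collapse example has $e^{\eps_0}\gg n$, so it
does not conflict with amplification theorems for locally private randomizers.
Apart from $c_*$, we have not optimized constants. The Jensen--Shannon remainder
is shown to have the right order for all $r$ between a large constant and a
constant multiple of $n$. The privacy-curve remainder is shown to have the right
order only when $r$ is proportional to $n$.

\subsection{Main contributions}

\paragraph{Supporting framework.}
The covariance of a one-hot vector is a graph Laplacian, so $R$ is an effective
resistance and the score is an electrical potential. The corresponding current
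can be sampled as a random path. These facts are standard network theory
\cite{LyonsPeres}. We compare $P$ and $Q$ by shifting messages along the random
path. That device, with a second moment controlled by the intersections of two
paths, is borrowed from Peres--Sly \cite{PeresSly} and
Benjamini--Pemantle--Peres \cite{BPP}.

\paragraph{The obstruction.}
Consider a chain of $\ell$ users in which each user shares one possible message
with the next. In the covariance, such a chain supplies an amount of noise
proportional to $1/\ell$. In the actual experiment it hides a change of input only
if all $\ell$ users have sent compatible messages, which has probability
exponentially small in $\ell$. Many chains in parallel therefore look noisy to the
Fisher constant while hiding almost nothing. Our main upper bound says that, in the
exponent, no other randomizer is worse.

\paragraph{New results.}
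Let $\beta=1-(n_0+n_1)/n$, and define
\begin{equation}\label{eq:cstar}
 c_*=\max_{0<p<1}\sqrt{p(1-p)}\,\log\frac1p,\qquad \lambda=c_*\sqrt{\beta I}.
\end{equation}
Fix a maximizer $p_*$. Numerically, $p_*\approx0.104$, $c_*\approx0.691$, and
$c_*^{-2}\approx2.095$.

The first result determines how badly $I$ can understate the leakage. For every
randomizer,
\[
 \JSD(P\Vert Q)\le2(1+\lambda)e^{\lambda}\,\frac{I+2/\eta}{n}
\]
(Theorem~\ref{thm:exp}). Parallel chains have divergence at least
$c\min\{1,\lambda^{-1}e^\lambda I/n\}$ (Proposition~\ref{prop:chains}).

The second result is the resulting threshold (Theorem~\ref{thm:threshold}). Suppose
$\beta$ is bounded away from zero. If $\lambda\le\log n-4\log\log n$, then
$\TV(P,Q)\to0$. In contrast, there are full-support randomizers with
$\lambda\le\log n+O(1)$ and $\TV(P,Q)\to1$. For these, both privacy curves tend to
one at every fixed $\eps$, while $\mu=O(n^{-1/2}\log n)$.

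The third result gives the range in which the constant in \eqref{eq:source} is
exact. Let $r=\min\{|\X|,|\Y|,e^{\eps_0}\}$, where $\eps_0\in[0,\infty]$ is the
local privacy parameter of $W$. For bounded $I$,
\[
 \JSD(P\Vert Q)=\frac{I}{8n}+O\Bigl(\frac{r}{n^2}\Bigr),\qquad
 \delta(t\mu)=\mu\{\varphi(t)-t\Phi(-t)\}+O\Bigl(\frac{\sqrt r}{n}\Bigr),
\]
for both directed curves and uniformly in $t\ge0$ (Corollary~\ref{cor:bounded}).
Binary inputs have $r\le2$, so for bounded $I$ the expansions \eqref{eq:source}
need no condition on the output alphabet or the support.
Theorem~\ref{thm:lower} gives full-support randomizers with $I=4/17$ whose
Jensen--Shannon remainder has order $r/n^2$, and for which $|\X|$, $|\Y|$ and
$e^{\eps_0}$ are all at most $r+1$.

\subsection{Main theorem dependency map}

Both upper-bound arguments start from one exact identity. The first restricts the
random path to a set on which its weight is controlled. The second removes
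vertices that carry little current.

\begin{table}[H]
\centering\small
\begin{tabular}{@{}L{0.22\textwidth}L{0.3\textwidth}L{0.4\textwidth}@{}}
\toprule
Layer & Statements & Inputs\\
\midrule
Network and shift & Lemmas~\ref{lem:current}--\ref{lem:score} and \ref{lem:shift}
 & Linear algebra and multinomial size-biasing.\\
Exponential bound & Theorem~\ref{thm:exp}
 & Lemma~\ref{lem:shift} and the scalar Lemma~\ref{lem:scalar}, which produces $c_*$.\\
Collapse & Theorem~\ref{thm:threshold}
 & Theorem~\ref{thm:exp} and Proposition~\ref{prop:chains}.\\
Residual bound & Theorem~\ref{thm:residual}
 & Lemmas~\ref{lem:shift}, \ref{lem:prune} and \ref{lem:linear}.\\
Expansions & Theorem~\ref{thm:expansion}, Corollary~\ref{cor:bounded}
 & Theorems~\ref{thm:residual} and \ref{thm:exp}, and the $L^1$ Berry--Esseen bound.\\
Sharpness at bounded $I$ & Theorem~\ref{thm:lower}, Proposition~\ref{prop:three}
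 & A quadratic test statistic, and chains of length three.\\
\bottomrule
\end{tabular}
\caption{Logical structure of the proofs.}
\end{table}

\subsection{Relation to prior work}

The closest work is \cite{Shvets}. It introduces the constant $I$ for binary
inputs and proves \eqref{eq:source} through a lattice Edgeworth expansion in fixed
dimension. We use its score and regression identity, and we follow its route from
a residual bound to the privacy curve. Our proof of the residual bound is
different. The companion paper \cite{ShvetsGrowing} allows growing alphabets when
all unchanged users hold the same input, and leaves heterogeneous backgrounds
open. The exact likelihood ratio of that homogeneous pair appears in Girgis et
al.\ \cite{Girgis}. We apply it within one group of users in the locally private
case of Theorem~\ref{thm:residual}.

Han--Niles-Weed \cite[Theorem 1.6]{HanNilesWeed} bound the squared total variation
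distance between neighboring permutation mixtures by $C/n$. They need no interior
assumption. Their constant requires a finite $\chi^2$ diameter and is exponential
in the $\chi^2$ capacity of the family. Theorem~\ref{thm:exp} instead depends on
the randomizer only through $I$.

The histogram has a Poisson multinomial law. Central limit theorems in total
variation for these laws are given in \cite{DDKT,DKS}. Their errors grow
polynomially with the dimension and are not $o(n^{-1/2})$, so they do not resolve
the difference between $P$ and $Q$ at bounded $I$.

The blanket and clone methods \cite{Balle,FMT,SuChengWang} bound the maximum over
datasets by using a component common to the users' message laws. Takagi--Liew
\cite{TakagiLiew} study the asymptotics of the blanket bound beyond pure local
privacy. The rows of our randomizers need not have a common component.

Peres--Sly \cite{PeresSly} show that the detectability of a deleted point in a
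Gaussian perturbation of $\mathbb Z^d$, $d\ge3$, undergoes a phase transition in
the noise level. The collapse studied here is a related phenomenon. Our question
is extremal: we optimize over all finite networks and all message laws with a
given Fisher constant.

\subsection{Road map}

Section~\ref{sec:model} fixes notation. Sections~\ref{sec:network} and
\ref{sec:shift} construct the current and the shift identity.
Section~\ref{sec:collapse} proves the exponential bound and the threshold.
Sections~\ref{sec:linear} and \ref{sec:expansion} prove the residual bound and the
expansions. Section~\ref{sec:lower} gives the lower bounds at bounded $I$, and
Section~\ref{sec:discussion} lists what remains open.

\section{Model, definitions, and privacy curves}\label{sec:model}

\subsection{Shuffle histogram experiments}

Let $\X\supseteq\{0,1\}$ and $\Y$ be disjoint finite sets. An \emph{experiment}
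consists of a channel $W:\X\to\Delta(\Y)$ and a composition $\bn$ with every
$n_x\ge1$ and $\sum_xn_x=n$. Unit vectors are written $\be_x$, $\be_y$,
$\be_{xy}$. The neighboring composition is $\bn'=\bn-\be_0+\be_1$.

Let $H_{xy}$ be the number of users with input $x$ and message $y$. Under $\PP$
the rows of the table $H$ are independent with laws $\Mult(n_x,W_x)$. The law
$\QQ$ is defined in the same way from $\bn'$. The analyst sees only the column
sums $N_y=\sum_xH_{xy}$. Their laws are $P=T_{\bn}$ and $Q=T_{\bn'}$.

Users with input outside $\{0,1\}$ are \emph{bystanders}; there are $\beta n$ of
them. The experiment is \emph{$\eta$-interior} if $n_0,n_1\ge\eta n$. Let
$\eps_0\in[0,\infty]$ be the least number with $W_x(y)\le e^{\eps_0}W_{x'}(y)$ for
all $x,x',y$, and put
\[
 r=\min\{|\X|,\,|\Y|,\,e^{\eps_0}\}\ge1 .
\]
Logarithms are natural. Unless stated otherwise, $c$, $C$ and implied constants
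are absolute.

\subsection{Divergences and privacy curves}

For $\eps\ge0$ the directed privacy curve is
$\delta_{Q\Vert P}(\eps)=\sum_N(Q(N)-e^\eps P(N))_+$, and $\delta_{P\Vert Q}$ is
defined symmetrically. Either curve $\delta$ is nonincreasing and satisfies
\begin{equation}\label{eq:tvdelta}
 1-e^\eps\{1-\TV(P,Q)\}\le\delta(\eps)\le\delta(0)=\TV(P,Q).
\end{equation}
The lower bound comes from an event attaining the total variation distance. For a
standard normal variable $G$, with density $\varphi$ and distribution function
$\Phi$, the Gaussian tangent curve is
\[
 \G_\mu(\eps)=\E(\mu G-\eps)_+,\qquad\text{so that}\qquad
 \G_\mu(t\mu)=\mu\{\varphi(t)-t\Phi(-t)\}.
\]
Put $M=(P+Q)/2$ and $\JSD(P\Vert Q)=\frac12\KL(P\Vert M)+\frac12\KL(Q\Vert M)$.
On the support of $M$ define $\theta=(Q-P)/(Q+P)\in[-1,1]$.

\begin{lemma}[Elementary divergence bounds]\label{lem:jsd}
We have $\TV(P,Q)^2\le2\JSD(P\Vert Q)$ and
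\begin{equation}\label{eq:jsdtheta}
 \tfrac12\E_M\theta^2\le\JSD(P\Vert Q)\le
 \min\bigl\{(\log2)\,\E_M\theta^2,\ \tfrac12\E_M\theta^2+\E_M\theta^4\bigr\}.
\end{equation}
If $S$ is a function of $N$ and $\Delta=\E_QS-\E_PS\ne0$, then
\begin{equation}\label{eq:test}
 \JSD(P\Vert Q)\ge\frac{\Delta^2}{4\Var_PS+4\Var_QS+2\Delta^2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $P=(1-\theta)M$ and $Q=(1+\theta)M$,
\[
 \JSD(P\Vert Q)=\E_M\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)} .
\]
The coefficients sum to $\log2$, which gives \eqref{eq:jsdtheta}. The bound on
total variation follows from $\TV(P,Q)=\E_M|\theta|$. Finally,
$\Delta=2\E_M[\theta(S-\E_MS)]$, so $\Delta^2\le4\E_M\theta^2\cdot\Var_MS$. Now use
$\Var_MS=\frac12\Var_PS+\frac12\Var_QS+\frac14\Delta^2$.
\end{proof}

\section{The Fisher constant and its current}\label{sec:network}

Write $\Sigma_x=\diag(W_x)-W_xW_x^\top$, so that $n\Sigma=\sum_xn_x\Sigma_x$ is
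the covariance of $N$ under $P$. We define
\begin{equation}\label{eq:var}
 I=\sup_{w\in\mathbb R^{\Y}}\{2v^\top w-w^\top\Sigma w\}.
\end{equation}
This equals $v^\top\Sigma^+v$ if $v$ is in the range of $\Sigma$, and is infinite
otherwise. \emph{We assume throughout that $0<I<\infty$.} Fix a solution $\psi$ of
$n\Sigma\psi=v$, and set
\[
 \mu^2=\frac In=v^\top\psi,\qquad
 R=\mu^2+\frac1{n_0}+\frac1{n_1},\qquad
 Z=\psi^\top(N-\E_PN).
\]
An $\eta$-interior experiment has $R\le(I+2/\eta)/n$.

Let $\bar\psi_x=\sum_yW_x(y)\psi(y)$. Extend $\psi$ from $\Y$ to $\X$ by
\[
 \psi(0)=\bar\psi_0-\frac1{n_0},\qquad \psi(1)=\bar\psi_1+\frac1{n_1},\qquad
 \psi(x)=\bar\psi_x\quad(x\ne0,1).
\]
We call $\psi(z)$ the potential of the vertex $z\in\X\cup\Y$. Whenever $W_x(y)>0$
and $\psi(x)\ne\psi(y)$, join $x$ and $y$ by an \emph{arc} $\alpha$ pointing
toward the larger potential. Its conductance, potential difference and current are
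\[
 c(\alpha)=n_xW_x(y),\qquad u(\alpha)=|\psi(y)-\psi(x)|,\qquad
 j(\alpha)=c(\alpha)u(\alpha).
\]
A \emph{flow of value $t$} is a nonnegative function on arcs whose net outflow is
$t$ at $0$, $-t$ at $1$, and zero elsewhere. A \emph{path} always means a directed
path from $0$ to $1$. Potentials increase strictly along a path, so its vertices
are distinct.

\begin{lemma}[The unit current]\label{lem:current}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The function $j$ is a flow of value one, and $\psi(1)-\psi(0)=R$.
\item Every path $\gamma$ has $\sum_{\alpha\in\gamma}u(\alpha)=R$. Every flow $g$
of value $t$ has $\sum_\alpha g(\alpha)u(\alpha)=tR$.
\item Every arc lies on a path. No arc enters $0$ or leaves $1$.
\item Every arc has $u(\alpha)\le R$. On the support of each $W_x$, the values of
$\psi$ lie in an interval of length $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
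The net outflow of $j$ at an input $x$ is $n_x\{\bar\psi_x-\psi(x)\}$. This is $1$
at $0$, $-1$ at $1$, and zero at other inputs. The net inflow at an output $y$ is
\[
 \sum_xn_xW_x(y)\{\psi(y)-\bar\psi_x\}+W_0(y)-W_1(y)=(n\Sigma\psi)(y)-v(y)=0.
\]
Also $\bar\psi_1-\bar\psi_0=v^\top\psi=\mu^2$. This proves (a). Part (b) follows by
telescoping and summation by parts.

The arcs form an acyclic graph, and each carries positive current. Trace any arc
backward until a vertex with no incoming arc is reached. That vertex has positive
net outflow, so it is $0$. Tracing forward similarly ends at $1$. This proves (c).

The first claim in (d) follows from (b) and (c). If $x$ meets no arc, then $\psi$
is constant on the support of $W_x$. Otherwise $x$ lies on a path, as does every
$y$ in that support with $\psi(y)\ne\psi(x)$. All these potentials then lie in
$[\psi(0),\psi(1)]$.
\end{proof}

For a flow $g$ of value one, let $f(z)$ be the total outflow at $z\ne1$, and put
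$f(1)=1$. We call $f$ the \emph{throughput}. Let $\nu_g$ be the law of the Markov
chain that starts at $0$, leaves $z$ by the arc $\alpha$ with probability
$g(\alpha)/f(z)$, and stops at $1$.

\begin{lemma}[Random paths]\label{lem:paths}
If $\gamma\sim\nu_g$, then $\nu_g(z\in\gamma)=f(z)$ and
$\nu_g(\alpha\in\gamma)=g(\alpha)$. The reversed path is the Markov chain of the
reversed flow.
\end{lemma}

\begin{proof}
The first two claims follow by induction on the potential, using conservation of
flow. The probability of a path is the product of $g$ over its arcs divided by the
product of $f$ over its interior vertices. This expression is unchanged by
reversal.
\end{proof}

We will repeatedly use the following bound. If $S$ is a sum of independent centered
variables bounded by $R\le1$, and $\Var S\le2R$, then
\begin{equation}\label{eq:fourth}
 \E S^4\le3(\Var S)^2+R^2\Var S\le16R^2 .
\end{equation}

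\begin{lemma}[Score moments]\label{lem:score}
Under either law, $Z-\E Z$ is a sum of independent centered variables bounded by
$R$. Moreover,
\[
 \E_PZ=0,\quad \E_QZ=\mu^2,\quad
 \Var_PZ=\sum_xn_x\Var_{W_x}\psi=\mu^2,\quad |\Var_QZ-\mu^2|\le R^2/4 .
\]
If $R\le1$, then $\E_MZ^4=O(R^2)$.
\end{lemma}

\begin{proof}
A user with input $x$ and message $Y$ contributes $\psi(Y)-\bar\psi_x$. By
Lemma~\ref{lem:current}(d), this is bounded by $R$ and has variance at most
$R^2/4$. We have $\E_QZ=\psi^\top v$ and $\Var_PZ=\psi^\top n\Sigma\psi$. Passing
from $P$ to $Q$ replaces one summand. The last claim follows from
\eqref{eq:fourth} and $\mu^2\le R$.
\end{proof}

\section{An exact path-shift identity}\label{sec:shift}

Write a path as $\gamma=(x_0,y_0,x_1,\ldots,x_\ell,y_\ell,x_{\ell+1})$, with
$x_0=0$ and $x_{\ell+1}=1$. Suppose that for each $k\le\ell$ some user with input
$x_k$ has sent $y_k$. Attributing that message to input $x_{k+1}$ instead changes
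the composition from $\bn$ to $\bn'$ and leaves the histogram unchanged. To turn
this observation into a change of measure, define
\[
 D_\gamma(H)=\prod_{k=0}^{\ell}\frac{H_{x_ky_k}}{n_{x_k}W_{x_k}(y_k)},\qquad
 D'_\gamma(H)=\prod_{k=0}^{\ell}\frac{H_{x_{k+1}y_k}}{n'_{x_{k+1}}W_{x_{k+1}}(y_k)} .
\]
For a probability law $\nu$ on paths, put $D=\sum_\gamma\nu(\gamma)D_\gamma$ and
$D'=\sum_\gamma\nu(\gamma)D'_\gamma$.

\begin{lemma}[Path shift]\label{lem:shift}
There is a coupling of $\gamma\sim\nu$, $H\sim D\cdot\PP$ and $H'\sim D'\cdot\QQ$
such that
\begin{equation}\label{eq:coupling}
 H'-H=\sum_{k=0}^\ell(\be_{x_{k+1}y_k}-\be_{x_ky_k}).
\end{equation}
Consequently $\E_{\PP}[F(N)D]=\E_{\QQ}[F(N)D']$ for every function $F$, and
\begin{equation}\label{eq:jsdvar}
 \JSD(P\Vert Q)\le\frac{\log2}{2}\bigl(\Var_{\PP}D+\Var_{\QQ}D'\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The multinomial law satisfies the size-biasing identity
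\begin{equation}\label{eq:sizebias}
 h_y\,\Mult(m,w)(h)=m\,w(y)\,\Mult(m-1,w)(h-\be_y).
\end{equation}
Given $\gamma$, sample a table $\widetilde H$ with independent multinomial rows and
composition
\[
 \bn-\sum_{k=0}^\ell\be_{x_k}=\bn'-\sum_{k=0}^\ell\be_{x_{k+1}} .
\]
Set $H=\widetilde H+\sum_k\be_{x_ky_k}$ and
$H'=\widetilde H+\sum_k\be_{x_{k+1}y_k}$. The inputs on $\gamma$ are distinct, so
\eqref{eq:sizebias} applies row by row. It shows that the conditional laws of $H$
and $H'$ are $D_\gamma\cdot\PP$ and $D'_\gamma\cdot\QQ$.

The two tables have the same column sums. Let $\widetilde M$ be the law of these
sums. Then $\widetilde M=\E_{\PP}[D\mid N]\,P=\E_{\QQ}[D'\mid N]\,Q$. By
Cauchy--Schwarz, with the convention $0/0=0$,
\[
 \frac{(Q-P)^2}{P+Q}\le\frac{(\widetilde M-P)^2}{P}+\frac{(\widetilde M-Q)^2}{Q}.
\]
Summing over $N$ and applying Jensen's inequality gives
$2\E_M\theta^2\le\Var_{\PP}D+\Var_{\QQ}D'$. Now use \eqref{eq:jsdtheta}.
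\end{proof}

\section{The exponential bound and the collapse threshold}\label{sec:collapse}

\subsection{A bound for every randomizer}

Recall $\lambda=c_*\sqrt{\beta I}$ from \eqref{eq:cstar}.

\begin{theorem}[Leakage in terms of the Fisher constant]\label{thm:exp}
Every experiment with $0<I<\infty$ satisfies
\[
 \frac{\mu^2}{8}-\frac{R^2}{20}\ \le\ \JSD(P\Vert Q)\ \le\ 2(1+\lambda)e^{\lambda}R .
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:test} to $S=Z$. By Lemma~\ref{lem:score} and $\mu^2\le R$,
\[
 \JSD(P\Vert Q)\ge\frac{\mu^4}{8\mu^2+3R^2}\ge\frac{\mu^2}{8}-\frac{3R^2}{64}.
\]
This gives the lower bound.

For the upper bound, give each bystander a separate input with the same message law
as before. This changes none of $P,Q,I,\beta,R$. We may therefore assume $n_x=1$
for $x\ne0,1$. Let $f$ be the throughput of $j$.

\emph{Step 1: a set of good paths.}
Suppose $\gamma$ enters a bystander $x$ by the arc $\alpha^-$ and leaves it by
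$\alpha^+$. Put $A_x=u(\alpha^+)/f(x)$ and $B_x=u(\alpha^-)/f(x)$, and define
\[
 \Lambda(\gamma)=\sum_{\text{bystanders }x\in\gamma}\log\max\{1,A_x,B_x\}.
\]
Under $\nu_j$, given $x\in\gamma$, an arc $\alpha$ between $x$ and $y$ is used with
probability $W_x(y)u(\alpha)/f(x)$. Hence
\[
 \E\Bigl[\frac1{A_x}+\frac1{B_x}\Bigm|x\in\gamma\Bigr]
 =\sum_{y:\,\psi(y)\ne\psi(x)}W_x(y)\le1,\qquad
 \E[A_x+B_x\mid x\in\gamma]=\frac{\Var_{W_x}\psi}{f(x)^2}.
\]
Lemma~\ref{lem:scalar}, Cauchy--Schwarz and Lemma~\ref{lem:score} now give
\[
 \E_{\nu_j}\Lambda\le c_*\sum_{x\ne0,1}\sqrt{\Var_{W_x}\psi}
 \le c_*\sqrt{\beta n\,\mu^2}=\lambda .
\]
By Markov's inequality, the set $\mathcal A=\{\Lambda\le\lambda+1\}$ has
$\nu_j(\mathcal A)\ge1/(1+\lambda)$. We apply Lemma~\ref{lem:shift} with
$\nu=\nu_j(\,\cdot\mid\mathcal A)$, which satisfies $\nu\le(1+\lambda)\nu_j$.

\emph{Step 2: the correlation of two paths.}
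Fix $\gamma\in\mathcal A$, and let $\alpha_k=(x_k\to y_k)$ for $0\le k\le\ell$.
Let $\tilde\gamma$ be another path. The expectation
$\E_{\PP}[D_\gamma D_{\tilde\gamma}]$ factors over rows. A row occurring in at most
one of the two products contributes $1$. Computing the multinomial second moments
in the remaining rows gives
\[
 \E_{\PP}[D_\gamma D_{\tilde\gamma}]\le\prod_{k=0}^\ell\kappa_k,
\]
where
\[
 \kappa_0=1+\frac{\one\{\alpha_0\in\tilde\gamma\}}{c(\alpha_0)},\qquad
 \kappa_k=\one\{x_k\notin\tilde\gamma\}+\frac{\one\{\alpha_k\in\tilde\gamma\}}{c(\alpha_k)}
 \quad(k\ge1).
\]
The formula for $k\ge1$ uses $n_{x_k}=1$: one user cannot send two different
messages. For every $k$ we have
$\kappa_k-1\le\one\{\alpha_k\in\tilde\gamma\}/c(\alpha_k)$. Telescoping the product
yields
\begin{equation}\label{eq:overlap}
 \E_{\PP}[D_\gamma D_{\tilde\gamma}]-1\le
 \sum_{k=0}^\ell\frac{\one\{\alpha_k\in\tilde\gamma\}}{c(\alpha_k)}\prod_{l>k}\kappa_l .
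\end{equation}

\emph{Step 3: averaging over the second path.}
Let $\tilde\gamma\sim\nu_j$. For $1\le l\le\ell$, reveal $\tilde\gamma$ up to its
first vertex of potential at least $\psi(x_l)$. This determines whether
$x_l\in\tilde\gamma$, and it determines all factors in \eqref{eq:overlap} with index
below $l$. The conditional mean of $\kappa_l$ is $1$ if $x_l\notin\tilde\gamma$.
Otherwise it is
\[
 \frac{j(\alpha_l)}{f(x_l)c(\alpha_l)}=A_{x_l},
\]
where $A_{x_l}$ refers to the fixed path $\gamma$. Remove the factors $\kappa_l$ in
decreasing order of $l$, and then use
$\nu_j(\alpha_k\in\tilde\gamma)=c(\alpha_k)u(\alpha_k)$. The mean of the right side
of \eqref{eq:overlap} is at most
\[
 \sum_{k=0}^\ell u(\alpha_k)\prod_{l>k}\max\{1,A_{x_l}\}
 \le Re^{\Lambda(\gamma)}\le Re^{\lambda+1}.
\]
That right side is nonnegative, so replacing $\nu_j$ by $\nu$ costs at most a
factor $1+\lambda$. Averaging also over $\gamma\sim\nu$, we obtain
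$\Var_{\PP}D\le(1+\lambda)e^{\lambda+1}R$.

For $D'$, apply Steps 2 and 3 to the reversed paths, using Lemma~\ref{lem:paths}.
The numbers $B_x$ replace $A_x$, and row $1$ replaces row $0$. Under $\QQ$ that row
has $n_1+1\ge n_1$ users, so the bound $\kappa_0$ remains valid. Thus
$\Var_{\QQ}D'\le(1+\lambda)e^{\lambda+1}R$ as well. The theorem follows from
\eqref{eq:jsdvar} and $e\log2<2$.
\end{proof}

\subsection{Parallel chains}

\begin{definition}[Chain experiment]\label{def:chains}
Let $K,\ell\ge1$ be integers, let $0<p<1$, and put $q=1-p$. The outputs are $a$,
$b$, and $y_{k,i}$ for $1\le k\le K$ and $1\le i<\ell$. Write $y_{k,0}=a$ and
$y_{k,\ell}=b$. Input $0$ always sends $a$, and input $1$ always sends $b$. For
$1\le k\le K$ and $1\le i\le\ell$, one bystander holds the input $(k,i)$. It sends
$y_{k,i}$ with probability $p$ and $y_{k,i-1}$ with probability $q$. The numbers
$n_0,n_1\ge1$ are arbitrary.
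\end{definition}

\begin{proposition}[Leakage of the chain experiment]\label{prop:chains}
In the chain experiment,
\[
 \mu^2=\frac{\ell}{Kpq},\qquad
 \JSD(P\Vert Q)\ge\frac{1}{8Kp^\ell+2},\qquad
 \TV(P,Q)\ge1-Kp^\ell .
\]
If $p=p_*$, then $\lambda=\ell\log(1/p_*)$ and
$\JSD(P\Vert Q)\ge c\min\{1,\lambda^{-1}e^\lambda\mu^2\}$.
\end{proposition}

\begin{proof}
Take $\psi(y_{k,i})=i/(Kpq)$. Then
$\Sigma_{(k,i)}\psi=(\be_{y_{k,i}}-\be_{y_{k,i-1}})/K$, while
$\Sigma_0=\Sigma_1=0$. Summing gives $n\Sigma\psi=\be_b-\be_a=v$, so
$\mu^2=\ell/(Kpq)$.

Let $X_{k,i}$ indicate that bystander $(k,i)$ sends $y_{k,i}$. For $1\le i<\ell$,
\[
 N_{y_{k,i}}=1+X_{k,i}-X_{k,i+1}.
\]
The histogram therefore reveals all increments of each binary sequence
$(X_{k,i})_{i\le\ell}$. Call chain $k$ \emph{silent} if its sequence is constant.
The histogram shows which chains are silent, and it determines the entire sequence
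of every other chain. Hence
\begin{equation}\label{eq:S}
 S=N_b-n_1-\sum_{k\text{ not silent}}X_{k,\ell}
\end{equation}
is a function of $N$. Let $J\sim\Bin(K,p^\ell)$ count the chains whose sequence is
identically one. Then $S=J$ under $P$, and $S=J+1$ under $Q$. The divergence bound
follows from \eqref{eq:test}. The event $\{S=0\}$ gives the total variation bound.

Finally, $\beta I=K\ell\mu^2=\ell^2/(pq)$. At $p=p_*$ we have
$c_*=\sqrt{pq}\log(1/p)$, so $\lambda=\ell\log(1/p)$. It follows that
\[
 Kp^\ell=\frac{\ell e^{-\lambda}}{pq\,\mu^2}=C\,\frac{\lambda e^{-\lambda}}{\mu^2},
\]
which gives the last claim.
\end{proof}

If $n_0,n_1\ge K$, then $R\le\frac32\mu^2$ in this example. For $p=p_*$, the upper
bound of Theorem~\ref{thm:exp} is then attained up to a factor $O(\lambda^2)$
whenever that bound is at most one. Letting first $K$ and then $\ell$ tend to
infinity shows that $c_*$ cannot be replaced by a smaller number.

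\subsection{The threshold}

\begin{theorem}[Collapse threshold]\label{thm:threshold}
Fix $\beta_0\in(0,1)$, and let $n\to\infty$. Implied constants may depend on
$\beta_0$ and $\eta$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Fix $\eta>0$. Uniformly over $\eta$-interior experiments with
$\beta\ge\beta_0$ and
\[
 c_*\sqrt{\beta I}\le\log n-4\log\log n,
\]
we have $\JSD(P\Vert Q)=O(1/\log n)$. In particular, $\TV(P,Q)\to0$.
\item There are full-support experiments with $\beta\to\beta_0$ and
$n_0/n,\,n_1/n\to(1-\beta_0)/2$ such that
\[
 c_*\sqrt{\beta I}\le\log n+O(1),\qquad \TV(P,Q)\ge1-O(1/\log n).
\]
For these, both privacy curves tend to one at every fixed $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), $I=O(\log^2n)$, so $R=O(n^{-1}\log^2n)$. Also
$(1+\lambda)e^\lambda=O(n/\log^3n)$. Apply Theorem~\ref{thm:exp} and
Lemma~\ref{lem:jsd}.

For (b), take the chain experiment with
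\[
 p=p_*,\qquad \ell=\Bigl\lceil\frac{\log n}{\log(1/p_*)}\Bigr\rceil,\qquad
 K=\lfloor\beta_0n/\ell\rfloor .
\]
Split the other $n-K\ell$ users as evenly as possible between inputs $0$ and $1$.
Then $\lambda\le\log n+\log(1/p_*)$ and $Kp^\ell\le K/n\le1/\ell$. By
Proposition~\ref{prop:chains}, $\TV(P,Q)\ge1-1/\ell$.

To obtain full support, let each user send a uniformly random output with
probability $\tau=n^{-2}$, and follow the original channel otherwise. Each of $P$
and $Q$ moves by at most $n\tau=1/n$ in total variation. The vector $v$ becomes
$(1-\tau)v$. By the law of total variance, the new covariance dominates
$(1-\tau)\Sigma$. Formula \eqref{eq:var} shows that $I$ does not increase. The last
assertion follows from \eqref{eq:tvdelta}.
\end{proof}

\section{Linearization and the residual bound}\label{sec:linear}

We now show that the score $Z$ accounts for almost all of $Q-P$ when $rR$ is small.
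Since $Q$ need not be absolutely continuous with respect to $P$, we measure the
residual against $P+Q$. Throughout this section, assume
\[
 rR\le\tfrac18,\qquad\text{and write}\qquad\omega=\sqrt r\,R\ge R .
\]

\subsection{Linearizing the path densities}

In this subsection, suppose that $r=|\mathcal C|$, where $\mathcal C$ is either
$\X$ or $\Y$.

\begin{lemma}[Removing light vertices]\label{lem:prune}
There is a flow $g\le2j$ of value one, with throughput $f$, such that every
$z\in\mathcal C$ has $f(z)=0$ or $f(z)\ge4R$, and
\[
 \sum_\alpha\frac{\{g(\alpha)-j(\alpha)\}^2}{c(\alpha)}\le8\omega^2 .
\]
\end{lemma}

\begin{proof}
Start with the measure $\nu_j$ on paths. As long as there is a vertex
$z\in\mathcal C$ such that the surviving paths through $z$ have total mass in
$(0,4R)$, delete those paths. Each vertex causes at most one deletion, so the total
deleted mass is $\sigma\le4rR\le1/2$. Let $j^\circ$ be the flow of the surviving
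paths, and put $g=j^\circ/(1-\sigma)$. Then $g\le2j$, and the throughput condition
holds.

Since $0\le g\le2j$, we have $|g-j|/c\le u$. Also
$|g-j|\le(g-j^\circ)+(j-j^\circ)$, and both terms on the right are flows of value
$\sigma$. By Lemma~\ref{lem:current}(b), the sum in the statement is at most
$2\sigma R\le8rR^2$.
\end{proof}

From now on, $D$ and $D'$ are built from the Markov law $\nu=\nu_g$. Define
\begin{align*}
 Z_+&=\sum_{x,y}(\psi(y)-\psi(x))_+\{H_{xy}-n_xW_x(y)\},\\
 Z_-&=\sum_{x,y}(\psi(x)-\psi(y))_+\{H_{xy}-n_xW_x(y)\}.
\end{align*}
Let $Z'_-$ be defined like $Z_-$, with $n'_x$ in place of $n_x$. Under $\PP$ the
row sums equal $n_x$, so $Z=Z_+-Z_-$.

\begin{lemma}[Linearization]\label{lem:linear}
We have $\E_{\PP}D^2\le2$ and
\[
 \|D-1-Z_+\|_{L^2(\PP)}\le6\omega,\qquad \|D'-1-Z'_-\|_{L^2(\QQ)}\le7\omega .
\]
\end{lemma}

\begin{proof}
Ignore vertices and arcs that carry no $g$-flow. For an arc $\alpha=(x\to y)$
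leaving an input, put $t(\alpha)=H_{xy}/c(\alpha)$. For an arc leaving an output,
put $t(\alpha)=1$. For each vertex $z$, define the following function of $H$:
\[
 \xi_z=\E_{\gamma\sim\nu}\Bigl[\prod_{\alpha\in\gamma\text{ before }z}t(\alpha)
 \Bigm|z\in\gamma\Bigr].
\]
Then $\xi_0=1$, $\xi_1=D$ and $\E_{\PP}\xi_z=1$. Moreover, $\xi_z$ depends only on
the rows $x$ with $\psi(x)<\psi(z)$.

Let $h_z(y)$ be the probability that the Markov chain started at $y$ visits $z$,
with $h_y(y)=1$. Telescoping the product and using the Markov property gives
\begin{equation}\label{eq:mart}
 f(z)(\xi_z-1)=\sum_x\xi_xU_x^z,\qquad
 U_x^z=\sum_{\alpha=(x\to y)}g(\alpha)h_z(y)\{t(\alpha)-1\}.
\end{equation}
The variable $U_x^z$ is a centered function of row $x$, and it vanishes unless
$\psi(x)<\psi(z)$. When the inputs are ordered by potential, the terms
$\xi_xU_x^z$ are martingale differences. Since $U_x^z$ is a centered sum over $n_x$
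independent users,
\begin{equation}\label{eq:varU}
 \Var U_x^z\le\sum_{\alpha=(x\to y)}\frac{g(\alpha)^2h_z(y)^2}{c(\alpha)}
 \le2\sum_{\alpha=(x\to y)}g(\alpha)h_z(y)u(\alpha).
\end{equation}
Here $g(\alpha)h_z(y)$ is the probability that $\gamma$ uses $\alpha$ and afterward
visits $z$. The potential differences on a path sum to $R$. Therefore
$\sum_x\Var U_x^z\le2Rf(z)$, and for $z\ne0$,
\begin{equation}\label{eq:rec}
 f(z)\Var\xi_z\le2R\max_{x\in\X:\,\psi(x)<\psi(z)}\E\xi_x^2 .
\end{equation}

We claim that $\Var\xi_z\le1$ for $z\in\mathcal C\cup\X$, and that
$f(z)\Var\xi_z\le4R$ for $z\in\mathcal C$. Both claims are trivial at $z=0$.
Proceed by induction on the potential. For $z\in\mathcal C$, inequality
\eqref{eq:rec} gives $f(z)\Var\xi_z\le4R\le f(z)$. The remaining case is
$\mathcal C=\Y$ and $z=x\in\X$. Then $\xi_x$ is the convex combination
$\sum_yg(y\to x)\xi_y/f(x)$, so
\[
 f(x)\Var\xi_x\le\sum_yg(y\to x)\Var\xi_y\le f(x).
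\]
This completes the induction. If $\mathcal C=\Y$, sum the first inequality of the
last display over $x$. For either choice of $\mathcal C$ we obtain
\begin{equation}\label{eq:total}
 \sum_{x\in\X}f(x)\Var\xi_x\le\sum_{z\in\mathcal C}f(z)\Var\xi_z\le4rR .
\end{equation}

Now take $z=1$, so that $h_z\equiv1$, and write $U_x=U_x^1$. By \eqref{eq:varU},
$\Var U_x\le2Rf(x)$. The terms $(\xi_x-1)U_x$ are again martingale differences, so
\eqref{eq:mart} and \eqref{eq:total} give
\[
 \E\Bigl(D-1-\sum_xU_x\Bigr)^2=\sum_x\Var\xi_x\cdot\Var U_x\le8\omega^2 .
\]
Furthermore,
$\sum_xU_x-Z_+=\sum_\alpha\{g(\alpha)-j(\alpha)\}\{t(\alpha)-1\}$. This variable is
centered, and its variance is at most $\sum_\alpha(g-j)^2/c\le8\omega^2$. Since
$2\sqrt8<6$, the bound for $D$ follows.

For $D'$, reverse all arcs and work under $\QQ$. An original arc
$\alpha=(y\to x)$ now carries the weight $t'(\alpha)=H_{xy}/\{n'_xW_x(y)\}$. No arc
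enters $0$, so $n'_x\ge n_x$ for all these arcs, and every variance bound above
remains valid. Hence $D'-1$ is within $6\omega$ in $L^2(\QQ)$ of
\[
 \sum_{\alpha=(y\to x)}j(\alpha)\{t'(\alpha)-1\}
 =\sum_{\alpha=(y\to x)}\frac{n_x}{n'_x}\,u(\alpha)\{H_{xy}-n'_xW_x(y)\}.
\]
This differs from $Z'_-$ only in row $1$. The difference is an average of $n_1+1$
centered variables bounded by $R$, so its absolute value is at most $R\le\omega$.
\end{proof}

\subsection{The residual theorem}

\begin{theorem}[Residual bound]\label{thm:residual}
If $0<I<\infty$ and $rR\le1/8$, then
\[
 \sum_{N:\,M(N)>0}\frac{\{Q(N)-P(N)-Z(N)P(N)\}^2}{P(N)+Q(N)}\le CrR^2 .
\]
\end{theorem}

\begin{proof}
\emph{Case 1: $r=\min\{|\X|,|\Y|\}$.}
By duality, it suffices to prove
\[
 \E_QF-\E_PF-\E_P[FZ]=O(\omega)
\]
for every function $F=F(N)$ with $\E_PF^2+\E_QF^2\le1$. Lemmas~\ref{lem:shift} and
\ref{lem:linear} give
\[
 \E_QF-\E_PF=\E_{\PP}[F(D-1)]-\E_{\QQ}[F(D'-1)]
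 =\E_{\PP}[FZ_+]-\E_{\QQ}[FZ'_-]+O(\omega).
\]
It remains to show that $\E_{\QQ}[FZ'_-]=\E_{\PP}[FZ_-]+O(\omega)$.

Consider $Z_\pm$ under $\PP$ and $Z'_-$ under $\QQ$. Each is a sum of independent
centered variables bounded by $R$. Each has variance at most
$\sum_\alpha c(\alpha)u(\alpha)^2+R^2=R+R^2\le2R$. By \eqref{eq:fourth}, each has
squared $L^4$ norm at most $4R$.

Let $\chi(w)=\max\{-1,\min\{w,1\}\}$, so that $|w-\chi(w)|\le w^2$. The identity
\[
 Z_--\chi(Z_-)D=\{Z_--\chi(Z_-)\}-\chi(Z_-)Z_+-\chi(Z_-)(D-1-Z_+)
\]
gives $\|Z_--\chi(Z_-)D\|_{L^2(\PP)}\le4R+4R+6\omega$. In the same way,
$\|Z'_--\chi(Z'_-)D'\|_{L^2(\QQ)}\le8R+7\omega$. In terms of the coupling of
Lemma~\ref{lem:shift}, we conclude that
\[
 \E_{\QQ}[FZ'_-]-\E_{\PP}[FZ_-]
 =\E\bigl[F(N)\{\chi(Z'_-(H'))-\chi(Z_-(H))\}\bigr]+O(\omega).
\]
By \eqref{eq:coupling}, and because no arc enters $0$ or leaves $1$,
\[
 Z'_-(H')-Z_-(H)=\sum_{k=0}^\ell u(y_k\to x_{k+1})-\frac1{n_1}\in[-R,R].
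\]
The function $\chi$ is $1$-Lipschitz. The expectation under the coupling is
therefore at most $R\,\E_{\PP}[|F|D]\le\sqrt2\,R$ in absolute value. This proves
Case 1.

\emph{Case 2: $r=e^{\eps_0}$.}
All rows of $W$ then have the same support, to which we restrict $\Y$. Identify a
vector $w\in\mathbb R^{\Y}$ with the signed measure on histograms that gives mass
$w(y)$ to $\be_y$. Put $v_x=\Sigma_x\psi$. Then
$v_x(y)=W_x(y)\{\psi(y)-\bar\psi_x\}$ and $v=\sum_xn_xv_x$. Hence
\[
 Q-P=v*T_{\bn-\be_0}
 =n_0v_0*T_{\bn-\be_0}+\sum_{x\ne0}n_xv_x*W_x*T_{\bn-\be_0-\be_x}.
\]
Define
\[
 Z_x=\sum_y\{\psi(y)-\bar\psi_x\}H_{xy},\qquad
 \zeta_x=\frac1{n_0}\sum_yH_{0y}\frac{W_x(y)}{W_0(y)} .
\]
Apply \eqref{eq:sizebias} in rows $x$ and $0$. It shows that $Q-P$ is the image,
under taking column sums, of the signed measure
$(Z_0+\sum_{x\ne0}Z_x\zeta_x)\cdot\PP$. Since $Z=\sum_xZ_x$ under $\PP$,
\[
 Q-P-ZP=\E_{\PP}\Bigl[\sum_{x\ne0}Z_x(\zeta_x-1)\Bigm|N\Bigr]P .
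\]
Given row $0$, the summands are independent and centered. Also $\E\zeta_x=1$ and
$\Var\zeta_x\le e^{\eps_0}/n_0$. The sum in the theorem is thus at most
\[
 \sum_{x\ne0}\Var Z_x\cdot\Var\zeta_x\le\frac{e^{\eps_0}\mu^2}{n_0}\le rR^2 .
 \qedhere
\]
\end{proof}

\section{Jensen--Shannon asymptotics and privacy curves}\label{sec:expansion}

We use the $L^1$ Berry--Esseen inequality in the following form
\cite{Goldstein}. If $X_i$ are independent and centered with total variance
$\mu^2>0$, and $h$ is $1$-Lipschitz, then
\begin{equation}\label{eq:BE}
 \Bigl|\E h\Bigl(\sum_iX_i\Bigr)-\E h(\mu G)\Bigr|\le\mu^{-2}\sum_i\E|X_i|^3 .
\end{equation}

\begin{theorem}[Expansions with absolute constants]\label{thm:expansion}
If $0<I<\infty$ and $rR\le1/8$, then
\[
 \Bigl|\JSD(P\Vert Q)-\frac{\mu^2}{8}\Bigr|\le CrR^2,\qquad
 \sup_{\eps\ge0}|\delta(\eps)-\G_\mu(\eps)|\le C\sqrt r\,R,
\]
where $\delta$ is either $\delta_{Q\Vert P}$ or $\delta_{P\Vert Q}$.
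\end{theorem}

\begin{proof}
Keep the notation $\omega=\sqrt r\,R$, and put
$\rho=(Q-P-ZP)/M=2\theta-Z(1-\theta)$. Theorem~\ref{thm:residual} says that
$\E_M\rho^2=O(\omega^2)$. We have $|\theta|\le\min\{1,|\rho|/2+|Z|\}$. Treating the
cases $|Z|\ge1$ and $|Z|<1$ separately gives
\[
 |Z\theta|\le|\rho|/2+Z^2,\qquad\text{and then}\qquad\theta^2\le|\rho|+Z^2 .
\]
Since $2\theta-Z=\rho-Z\theta$ and $\E_MZ^4=O(R^2)$, both $\E_M(2\theta-Z)^2$ and
$\E_M\theta^4$ are $O(\omega^2)$. By Lemma~\ref{lem:score},
$\E_M[2\theta Z]=\E_QZ-\E_PZ=\mu^2$ and $\E_MZ^2=\mu^2+O(R^2)$. Therefore
\[
 4\E_M\theta^2=\E_M(2\theta-Z)^2+2\E_M[2\theta Z]-\E_MZ^2=\mu^2+O(\omega^2).
\]
The first claim now follows from \eqref{eq:jsdtheta}.

Next, $\sum_N|Q-P-ZP|=\E_M|\rho|=O(\omega)$. For $\pm Z$ under $P$, the right side
of \eqref{eq:BE} is at most $R$. Hence, for $0\le\eps\le1$,
\[
 \delta_{Q\Vert P}(\eps)=\G_\mu(e^\eps-1)+O(\omega),\qquad
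 \delta_{P\Vert Q}(\eps)=e^\eps\G_\mu(1-e^{-\eps})+O(\omega).
\]
Both arguments of $\G_\mu$ are at least $\eps/2$ and lie within $\eps^2$ of $\eps$.
For $w>0$ we have $\G_\mu(w)\le\mu^2/w$ and
$|\G_\mu'(w)|=\Phi(-w/\mu)\le\mu^2/w^2$. Replacing the arguments by $\eps$, and the
factor $e^\eps$ by $1$, therefore costs $O(\mu^2)=O(\omega)$. For $\eps>1$, all
three curves lie between zero and their values at $1$, which are $O(\omega)$.
\end{proof}

\begin{corollary}[Bounded Fisher constant]\label{cor:bounded}
Fix $\eta>0$ and $\bar I<\infty$. For all $\eta$-interior experiments with
$0<I\le\bar I$, and for both directed curves,
\[
 \JSD(P\Vert Q)=\frac{I}{8n}+O\Bigl(\frac r{n^2}\Bigr),\qquad
 \sup_{\eps\ge0}|\delta(\eps)-\G_\mu(\eps)|=O\Bigl(\frac{\sqrt r}{n}\Bigr).
\]
The implied constants depend only on $\eta$ and $\bar I$.
\end{corollary}

\begin{proof}
Here $R=O(1/n)$. If $rR\le1/8$, apply Theorem~\ref{thm:expansion}. Otherwise
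$r=\Omega(n)$. In that case Theorem~\ref{thm:exp} gives $\JSD(P\Vert Q)=O(1/n)$.
Lemma~\ref{lem:jsd} and \eqref{eq:tvdelta} then give $\delta(\eps)=O(n^{-1/2})$,
and $\G_\mu(\eps)\le\mu$ has the same bound.
\end{proof}

\section{Lower bounds at bounded Fisher constant}\label{sec:lower}

\subsection{The Jensen--Shannon remainder}

In the next example, the score treats every bystander exactly like a user with
input $0$. A quadratic statistic can partly tell them apart, and can thereby remove
some of the noise in the score.

\begin{theorem}[The order $r/n^2$ is attained]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $K\ge2$, and
let $n$ be a positive multiple of $4K$. Then there is a full-support,
$\frac14$-interior experiment with
\[
 |\X|=|\Y|=K+2,\qquad r=e^{\eps_0}=K+1,\qquad I=\frac4{17},
\]
such that
\[
 \JSD(P\Vert Q)\ge\frac{I}{8n}+\frac{c_0K-1}{8n^2}.
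\]
\end{theorem}

\begin{proof}
Let $\Y=\{a,b,y_1,\ldots,y_K\}$, and let $U$ be uniform on $\{y_1,\ldots,y_K\}$.
The inputs are $0,1,x_1,\ldots,x_K$, with
\begin{gather*}
 W_0=\tfrac13\be_a+\tfrac16\be_b+\tfrac12U,\qquad
 W_1=\tfrac16\be_a+\tfrac13\be_b+\tfrac12U,\\
 W_{x_k}=\tfrac13\be_a+\tfrac16\be_b+\tfrac14U+\tfrac14\be_{y_k}.
\end{gather*}
Take $n_0=n/4$, $n_1=n/2$ and $n_{x_k}=n/(4K)$. The largest ratio of two entries in
a column of $W$ is $K+1$.

\emph{The score.}
Put $\kappa=12/(17n)$, $\psi(a)=-\kappa$, $\psi(b)=\kappa$ and $\psi(y_k)=0$. Then
$\bar\psi_1=\kappa/6$, and $\bar\psi_x=-\kappa/6$ for every other input. Under $P$,
the users with input $1$ contribute $n/(4K)$ to $\E N_{y_k}$, and so do all the
other users together. Hence $(n\Sigma\psi)(y_k)=0=v(y_k)$. Also
\[
 (n\Sigma\psi)(b)=\frac n2\cdot\frac16\cdot\frac{7\kappa}6
 +\frac n2\cdot\frac13\cdot\frac{5\kappa}6=\frac16=v(b).
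\]
Both vectors sum to zero, so $n\Sigma\psi=v$. Thus $\mu^2=\kappa/3=4/(17n)$. Since
$\Var_{W_0}\psi=\Var_{W_1}\psi$, the variance of $Z$ is $\mu^2$ under both laws.

\emph{A quadratic statistic.}
Let $\zeta_i\in\mathbb R^K$ be the centered vector of the indicators that user $i$
sends $y_1,\ldots,y_K$. Define
\[
 V=\sum_{k=1}^K\Bigl(N_{y_k}-\frac n{2K}\Bigr)^2=\Bigl\|\sum_i\zeta_i\Bigr\|^2 .
\]
The rows $W_0$ and $W_1$ agree on $y_1,\ldots,y_K$, so $V$ has the same law under
$P$ and $Q$.

Let $s_i=\sum_{i'\ne i}\zeta_{i'}$. This vector is centered, and its covariance has
operator norm at most $n/(2K)$. Also $\|\zeta_i\|^2\le2$ and
$\E\|\zeta_i\|^2\le1/2$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states
that $\Var V\le\sum_i\E(V-V_i)^2$ whenever $V_i$ is a function of the messages of
the users other than $i$. With $V_i=\|s_i\|^2$ it gives
\[
 \Var V\le\sum_i\bigl\{4\E\langle\zeta_i,s_i\rangle^2+\E\|\zeta_i\|^4\bigr\}
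 \le n\Bigl(\frac nK+1\Bigr)\le\frac{2n^2}{K}.
\]

By independence, $\Cov(Z,V)$ is a sum over users. A user $i$ with input $x$ and
message $Y_i$ contributes
\[
 \E\bigl[\{\psi(Y_i)-\bar\psi_x\}\|\zeta_i\|^2\bigr]
 =-\bar\psi_x\sum_kW_x(y_k)\{1-2W_x(y_k)\}.
\]
This equals $\kappa(1-1/K)$ times $\frac1{12}$, $-\frac1{12}$ or $\frac1{16}$,
according as $x$ is $0$, $1$ or a bystander input. Hence
\[
 \Cov_Q(Z,V)\le\Cov_P(Z,V)
 =n\kappa\Bigl(1-\frac1K\Bigr)\Bigl(\frac1{48}-\frac1{24}+\frac1{64}\Bigr)
 =-\frac{1-1/K}{272}\le-\frac1{544}.
\]

\emph{The improved test.}
Let $S=Z+\tau V$ with $\tau=K/(1088n^2)$. Then $\E_QS-\E_PS=\mu^2$. Under both laws,
\[
 \Var S\le\mu^2-\frac{2\tau}{544}+\frac{2\tau^2n^2}{K}=\mu^2-\frac{c_0K}{n^2},
 \qquad c_0=\frac1{544\cdot1088}.
\]
Put $t=c_0K/n^2-\mu^4/4$, which is smaller than $\mu^2$. By \eqref{eq:test},
\[
 \JSD(P\Vert Q)\ge\frac{\mu^4}{8(\mu^2-t)}\ge\frac{\mu^2+t}{8}.
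\]
Since $\mu^4/4\le n^{-2}$, the theorem follows.
\end{proof}

For these experiments, the remainder $O(n^{-2})$ in \eqref{eq:source} fails as soon
as $K\to\infty$. The leading coefficient fails when $K$ is proportional to $n$.

\subsection{The local privacy curve}

When $r$ is proportional to $n$, the privacy curve can remain Gaussian but have the
wrong parameter.

\begin{proposition}[A different Gaussian parameter]\label{prop:three}
Take the chain experiment with $\ell=3$, $p=1/2$ and $n_0=n_1=K$. Then $n=5K$,
$r=2K+2$ and $I=60$. For both directed curves,
\[
 \sup_{\eps\ge0}|\delta(\eps)-\G_{\tilde\mu}(\eps)|=O(1/n),\qquad
 \tilde\mu^2=\frac{80}{n}=\frac43\,\mu^2 .
\]
\end{proposition}

\begin{proof}
The value of $I$ comes from Proposition~\ref{prop:chains}. The histogram is
equivalent to three pieces of data: the set of silent chains, the sequences of the
other chains, and the statistic $S$ in \eqref{eq:S}. The first two have the same
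joint law under $P$ and $Q$. The number of silent chains is $B\sim\Bin(K,1/4)$.
Given the first two pieces, $S$ is distributed as $\Bin(B,1/2)$ under $P$ and as
$1+\Bin(B,1/2)$ under $Q$. Each privacy curve is therefore the average over $B$ of
the corresponding curve of this binomial pair.

For $B\ge1$, that pair is equivalent to the chain experiment with $B$ chains,
$\ell=1$, $p=1/2$ and $n_0=n_1=K$. This experiment has $r=2$ and Gaussian parameter
$\mu_B=2/\sqrt B$. Suppose $K$ is large and $B\ge K/8$. By
Theorem~\ref{thm:expansion}, its curves are uniformly within $O(1/K)$ of
$\G_{\mu_B}$. Moreover, $\G_\mu(\eps)$ is $1$-Lipschitz in $\mu$, and
\[
 |\mu_B-4/\sqrt K|\le CK^{-3/2}|B-K/4|.
\]
The right side has mean $O(1/K)$. By Chebyshev's inequality, the event $B<K/8$ has
probability $O(1/K)$. Since $4/\sqrt K=\tilde\mu$, the claim follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

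For interior pairs, the results separate three situations. If $I$ is bounded above
and below and $r=o(n)$, the Fisher constant gives the exact leading term. Without a
restriction on $r$, it can understate the Jensen--Shannon divergence by a factor
exponential in $\sqrt{\beta I}$, with rate exactly $c_*$. For fixed $\beta>0$, once
$I$ reaches $(1+o(1))\log^2n/(c_*^2\beta)$, it no longer implies any privacy for the
pair. In \cite{Shvets}, the fixed-composition covariance corrects the optimism of
the i.i.d.\ mixture covariance. The examples here show that with many inputs the
fixed-composition covariance can itself be optimistic, because the analyst can use
nonlinear statistics of the histogram.

Two quantitative questions remain open. We do not know the correct power of
$\lambda$ in Theorem~\ref{thm:exp}; our upper and lower bounds differ by a factor of
order $\lambda^2$. We also do not know the optimal privacy-curve remainder in
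Corollary~\ref{cor:bounded} when $1\ll r\ll n$.

\appendix

\section{The scalar inequality behind the threshold constant}

\begin{lemma}[Sharp one-user inequality]\label{lem:scalar}
Let $A$ and $B$ be positive random variables taking finitely many values. If
$\E[1/A+1/B]\le1$, then
\[
 \E\log\max\{1,A,B\}\le c_*\sqrt{\E[A+B]} .
\]
\end{lemma}

\begin{proof}
Put $E(a)=a^2/(a-1)$ for $a>1$. Substituting $a=1/p$ in \eqref{eq:cstar} shows that
\begin{equation}\label{eq:Ea}
 \log^2a\le c_*^2E(a)\quad(a>1),\qquad\text{with equality at }a_*=1/p_* .
\end{equation}
Taking $a=9$ gives $c_*^2>1/3$. For $1<a\le e$ we have $\log^2a/E(a)\le1/4$. Hence
$a_*>e$, and $b=a_*/(a_*-1)$ lies in $(1,2)$. Define
\[
 h(a)=a+\frac{b^2}{a}+2b-b^2,\qquad a>0 .
\]
We claim that
\begin{equation}\label{eq:h}
 \log^2\max\{1,a\}\le c_*^2h(a)\qquad(a>0).
\end{equation}
For $a\le e$, the left side is at most $1$, while $h(a)\ge4b-b^2\ge3$. On
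$[e,\infty)$ the function $c_*^2h(a)-\log^2a$ is convex. Direct computation gives
\[
 h(a_*)=a_*+b=E(a_*),\qquad h'(a_*)=1-(a_*-1)^{-2}=E'(a_*).
\]
By \eqref{eq:Ea}, this convex function and its derivative both vanish at $a_*$. It
is therefore nonnegative, which proves \eqref{eq:h}.

Now let $a=\max\{A,B\}$ and $a'=\min\{A,B\}$. Since $2b\le a'+b^2/a'$,
\[
 h(a)\le A+B+b^2\Bigl(\frac1A+\frac1B-1\Bigr).
\]
Taking expectations in \eqref{eq:h} gives
$\E\log^2\max\{1,A,B\}\le c_*^2\,\E[A+B]$. The lemma follows from Cauchy--Schwarz.
\end{proof}

Equality holds for the constants $A=1/p_*$ and $B=1/(1-p_*)$. These are the values
at every bystander of the chain experiment with $p=p_*$.

\end{document}
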